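# Distribution-free inference for species variety from libraries normalized by second-order kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without assumptions on the population, a sample of size $n$ predicts the number of species in a further sample of size $m$ only up to $m$ of order $n\log n$. The much longer extrapolations needed in genomics therefore rest on a model, such as the two parameter Poisson–Dirichlet process. We study a different experiment, in which the $n$ reads are spread over normalized versions of the library. Normalization is assumed to follow ideal second-order kinetics, at strengths chosen by the experimenter. Nothing is assumed about the population.

Let $E_m$ be the expected number of species in the further sample, and suppose that $E_m\to\infty$. We construct prediction intervals that are valid for every population and whose relative length vanishes whenever $E_m=o(n^2)$. This condition is also necessary, population by population, even for adaptive designs. It holds for all $m=o(n^2)$, and for almost every Poisson–Dirichlet population with discount $\sigma$ it is equivalent to $m=o(n^{2/\sigma})$. When $E_m\ge n\log n$ and $E_m/n^2$ is small, the relative length is at most $(E_m/n^2)^{1/4}$ up to logarithmic factors, and the exponent is optimal in the worst case. If the kinetics hold only up to bounded gene-specific factors, prediction within a constant factor remains possible for $E_m=o(n^2)$.

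*Key words and phrases:* Capture–recapture; cDNA normalization; EST analysis; Prediction intervals; Species sampling; Two parameter Poisson–Dirichlet process.

## 1 Introduction

A population consists of species with unknown frequencies $P=(p_i)$. After a basic sample of size $n$ has been observed, one wishes to predict how many species an additional sample of size $m$ will contain. We write $K_m$ for this number, $E_m$ for its expectation given $P$, and $K_m^{(n)}$ for the number of these species that are absent from the basic sample. The question goes back to Good and Toulmin (1956) and Efron and Thisted (1976). In the analysis of Expressed Sequence Tags (ESTs) the species are the genes of a cDNA library, a pilot study may contain about a thousand reads, and the horizon $m$ may be larger by several orders of magnitude.

Building on Lijoi, Mena and Prünster (2007), Favaro, Lijoi, Mena and Prünster (2009) obtained explicit predictors for every $m$, together with asymptotic credible intervals, under the two parameter Poisson–Dirichlet prior $\mathrm{PD}(\sigma,\theta)$. See Contardi, Dolera and Favaro (2025) for more recent intervals.

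Later work has shown how much such predictions owe to the prior. Over all populations, prediction with error $o(m)$ is possible exactly when $m=o(n\log n)$ (Orlitsky, Suresh and Wu, 2016; see also Valiant and Valiant, 2016). The rates were sharpened by Polyanskiy and Wu (2019) and Eriksson (2026). Far longer horizons are reached by Favaro and Naulet (2023) and Eriksson (2026), but under a power law assumed for frequencies too small for the sample to reveal.

The data of Favaro et al. (2009) suggest another route. Two of their five libraries, taken from Susko and Roger (2004), come from the same organism, and one of the two is *normalized*. They are analysed there as unrelated populations. Normalization, however, follows a physical law. In reassociation protocols the cDNA is denatured and left to anneal, and only the molecules that remain single-stranded are retained (Ko, 1990; Patanjali, Parimoo and Weissman, 1991). Under ideal second-order kinetics (Britten and Kohne, 1968) the single-stranded amount of gene $i$ solves $u_i'=-u_i^2$ with $u_i(0)=p_i$. A read from the resulting library is therefore gene $i$ with probability

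$$q_i(t)=\frac{u_i(t)}{\sum_l u_l(t)},\qquad u_i(t)=\frac{p_i}{1+tp_i}.\tag{1}$$

We call $t\ge0$ the *strength* of the library. It is the product of the rate constant, the total initial concentration and the reaction time, and $t=0$ gives the original library.

In this paper we determine how far one can predict when the basic sample may be drawn from the libraries (1). For every population, the number of reads needed to predict a large $K_m$ to a fixed, small relative accuracy, with a guarantee that does not depend on a model, is of order $\sqrt{E_m}$. The horizon matters only through $E_m$. Since $E_m\le m$, the worst-case range grows from $n\log n$ to $n^2$, and the error is measured relative to $E_m$ instead of $m$. The lower bounds quoted above are not contradicted, because the experiment is different: an assumption on the population has been replaced by one on the laboratory protocol.

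Two classical ideas lie close to ours. The first is capture–recapture, which counts $k$ *equally frequent* species from about $\sqrt k$ draws (Seber, 1982). It does not apply directly, since genes much rarer than $1/t$ keep their unequal frequencies under (1) and may carry almost all the mass. The second is the estimation of diversity from bulk measurements of a reassociation curve (Britten and Kohne, 1968; Gans, Wolinsky and Dunbar, 2005). We use no such measurement. The main step is an identity that recovers the curve from coincidences between reads. Sampling from modified distributions is also studied in property testing (Canonne, Ron and Servedio, 2015), where one may condition on any named set of species. Normalization requires no knowledge of the labels.

Section 2 gives the identity, the prediction intervals and the lower bounds. Section 3 deals with Poisson–Dirichlet populations, designs with a single normalized library, and imperfect kinetics. All proofs are collected in the Appendix.

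## 2 Prediction formulae for normalized libraries

A *design* with $n$ reads selects strengths $t_1,\dots,t_n$, and read $a$ is a fresh draw from $q(t_a)$. It is *adaptive* if $t_a$ may depend on the earlier observations and on external randomization. As usual in species sampling, labels carry no information, so one observes only which reads coincide. The additional sample consists of $m$ independent draws from the original library $P$.

An interval $I$ computed from the basic sample is *valid* at level $1-\alpha$ if $\Pr(K_m\in I)\ge1-\alpha$ for every $P$. Its length is denoted by $|I|$. The letters $c,C$ denote positive constants that depend only on their subscripts.

Put $w(x)=x/(1+x)$ and

$$W(t)=\sum_i w(tp_i),\qquad G(t)=\frac1{\sum_i u_i(t)},\qquad M(s,t)=\sum_i q_i(s)q_i(t).\tag{2}$$

Thus $G(0)=1$, and for $t>0$ one has $G(t)=t/W(t)$ and $q_i(t)=w(tp_i)/W(t)$. The quantity $M(s,t)$ is the probability that reads taken at strengths $s$ and $t$ coincide. The quantity $W(t)$ is the expected number of species in a sample from $P$ whose size is geometric with mean $t$. With $\Phi(m)=\sum_i(1-e^{-mp_i})$, it is related to the target by

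$$W(m)\le\Phi(m)\le\tfrac43W(m),\qquad 0\le E_m-\Phi(m)\le1,\qquad \operatorname{Var}K_m\le E_m.\tag{3}$$

Coincidences within one library do not measure $W(t)$. If one gene has frequency $1/2$ and the others are extremely rare, then $W(t)$ is about $t/2$ for large $t$, whereas $1/M(t,t)$ is about $t^2/4$. We compare consecutive libraries instead. Given $t>0$ and an integer $N\ge2$, the *ladder* of size $N$ at $t$ is the following scheme.

1. Set $J=\lceil2\log_2N\rceil$, $t_j=2^{-j}t$ for $0\le j\le J$, and $t_{J+1}=0$.
2. For $0\le j\le J$, take $n_j=\lceil N\max\{2^{-j/2},(J+1)^{-1}\}\rceil$ fresh reads at each of the strengths $t_j$ and $t_{j+1}$. Let $\hat M_j$ be the proportion of coincidences among the $n_j^2$ pairs made of one read of each kind.
3. With $a_j=(t_j-t_{j+1})/t$, compute

$$\hat R(t)=\frac1t+\sum_{j=0}^J a_j\hat M_j.\tag{4}$$

**Proposition 1.** *Under (1), for every $P$ and all $0\le s<t$,*

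$$M(s,t)=\frac{G(t)-G(s)}{t-s}.\tag{5}$$

*The ladder uses at most $13N$ reads and satisfies*

$$E[\hat R(t)]=\frac1{W(t)},\qquad \operatorname{Var}\{W(t)\hat R(t)\}\le\frac{3W(t)}{N^2}+\frac{2(J+1)}N.\tag{6}$$

So $\hat R(t)$ is exactly unbiased, however unequal the frequencies are. For example, if $P$ has $k_0$ species, all of frequency at least $1/k$, then $k_0/(1+\epsilon)\le W(k/\epsilon)\le k_0$. Hence $O(\sqrt k)$ reads estimate $k_0$ to any fixed relative accuracy. Ordinary sampling requires of order $k/\log k$ reads (Wu and Yang, 2019).

To pass from a geometric to a fixed horizon we approximate $1-e^{-x}$ by a finite sum $\sum_\ell b_\ell w(s_\ell x)$ and use

$$\hat K_m=\sum_\ell\frac{b_\ell}{\hat R(s_\ell m)}.\tag{7}$$

Lemma 1 in the Appendix gives explicit coefficients. A relative approximation error $\epsilon$ is achieved with coefficients of size roughly $1/\epsilon$, and balancing these two effects leads to the main result.

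**Proposition 2.** *Assume (1). For all $n\ge2$ and $m\ge1$ there is a non-adaptive design, depending only on $(n,m)$, with at most $n$ reads from $O(\log^4n)$ libraries of strength at most $nm$. For each $\alpha\in(0,1)$ it yields a valid interval $I_\alpha$ with the following property. Put*

$$\delta=\frac{E_m}{n^2}+\frac{\log n}n.$$

*For every $\beta\in(0,\alpha]$ and every $P$ with $\delta\le c_\beta$, with probability at least $1-\beta$,*

$$\frac{|I_\alpha|}{E_m}\le C_\beta\left\{\delta^{1/4}\log^{11}(1/\delta)+E_m^{-1/2}\right\}.\tag{8}$$

The term $E_m^{-1/2}$ accounts for the randomness of $K_m$ itself. If the desired accuracy is fixed in advance, a single sum (7) suffices, and it involves $O(\log n)$ libraries of strength $O(m)$.

The converse holds at each individual population, and not only in the worst case.

**Proposition 3.** *Assume (1) and let $\alpha\in(0,1/3)$. Let $I$ be valid at level $1-\alpha$ for some adaptive design with $n$ reads. For every $P$ with $E_m\ge C_\alpha n^{4/3}$, with probability at least $1-3\alpha$ under $P$,*

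$$\frac{|I|}{E_m}\ge c_\alpha\min\left\{1,\frac{E_m}{n^2}\right\}.$$

The two propositions give the exact range of prediction.

**Corollary 1.** *Assume (1) and fix $\alpha\in(0,1/3)$. Let $n\to\infty$, with $m$ and $P$ depending on $n$ in any way such that $E_m\to\infty$. If $E_m=o(n^2)$, then $|I_\alpha|/E_m\to0$ in probability. Otherwise no sequence of valid intervals has this property, under any adaptive design. If $E_m/n\to\infty$, the same dichotomy holds for $K_m^{(n)}$.*

The last assertion follows from $K_m-n\le K_m^{(n)}\le K_m$: a valid interval for either quantity becomes one for the other when lengthened by $n$.

The discovery probability $D_m=\sum_ip_i(1-p_i)^m$ can be treated as well. Since $x^2e^{-x}\le1-e^{-x}$,

$$0\le D_m-\frac{E_{m+h}-E_m}h\le h\sum_ip_i^2(1-p_i)^m\le\frac{hE_m}{m^2}.$$

Suppose that $E_m\to\infty$ and $E_m=o(n^2)$. Applying (7) at $m$ and $m+h$, with $h/m$ small, then estimates $D_m$ to within any prescribed multiple of $E_m/m$.

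Finally, the fourth root in (8) cannot be avoided.

**Proposition 4.** *Assume (1) and let $\alpha\in(0,1/3)$. For every sufficiently small $d>0$ and all sufficiently large $n$, there are $m$ and $P$ with $dn^2\le E_m\le2dn^2$ and the following property. Under any adaptive design with $n$ reads, every valid interval satisfies*

$$\frac{|I|}{E_m}\ge c_\alpha\,d^{1/4}\log^{-3/2}(1/d)$$

*with probability at least $1-3\alpha$ under $P$.*

## 3 Consequences for genomics

Suppose first that $P$ is drawn from $\mathrm{PD}(\sigma,\theta)$ with $\sigma\in(0,1)$. Then $K_m/m^\sigma$ has a positive and finite almost sure limit (Pitman, 2006, Theorem 3.8). By the variance bound in (3), $E_m/m^\sigma$ has the same limit. Hence, for almost every $P$ and $m\to\infty$, valid intervals of vanishing relative length exist if and only if

$$m=o(n^{2/\sigma}).$$

In this range a Poisson–Dirichlet prediction can be checked without relying on the prior. For the discounts fitted by Favaro et al. (2009), the exponent $2/\sigma$ ranges from about $2.6$ to about $3.3$.

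A laboratory may have only the original library and one normalized version of it. Let $m\ge n$, and take reads $X_1,\dots,X_n$ from $P$ and $Y_1,\dots,Y_n$ from $q(m)$. Let $K_n$ be the number of species among the $X_a$, and let $N_i$ be the number of occurrences of gene $i$ among $X_1,\dots,X_{n-1}$. Define

$$U=\frac1n\sum_{b=1}^n\left[\mathbf 1\big\{Y_b\in\{X_1,\dots,X_n\}\big\}+\frac n{m(N_{Y_b}+1)}\right],\qquad \tilde W=\frac{K_n}U.\tag{9}$$

Without the second term in brackets, $\tilde W$ would be a Lincoln–Petersen estimator.

**Proposition 5.** *Under (1), for every $P$,*

$$E[U]=\frac{E_n}{W(m)},\qquad\frac{\operatorname{Var}U}{(E[U])^2}\le\frac{2E_m}{nE_n}+\frac2{E_n}.$$

*If $E_n\to\infty$ and $E_m=o(nE_n)$, then $\tilde W/W(m)\to1$ in probability, and for every $\epsilon>0$,*

$$\Pr\{1-\epsilon\le K_m/\tilde W\le\tfrac43+\epsilon\}\to1.$$

Thus $8\tilde W/7$ has an asymptotic relative error of at most $1/7$. Since $E_m\le mE_n/n$, the condition $E_m=o(nE_n)$ holds whenever $m=o(n^2)$. For Poisson–Dirichlet populations it holds whenever $m=o(n^{1+1/\sigma})$.

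For orders of magnitude, consider the tomato flower library at $m=100n$. The values in Favaro et al. (2009) are $n=2586$, $E_n\approx1825$ and $E_m\approx4.3\times10^4$. With these values the bound on the coefficient of variation of $U$ is about $0.14$.

Real protocols satisfy (1) only approximately. Because all the terms of (4) are nonnegative, errors in the kinetics do not compound along the ladder.

**Proposition 6.** *Fix $A\ge1$. Suppose that the library of nominal strength $t$ has an unknown composition $\tilde q(t)$ with $q_i(t)/A\le\tilde q_i(t)\le Aq_i(t)$ for all $i$ and $t$. Run the ladder of size $\lfloor n/13\rfloor$ at $m$. If $E_m\to\infty$ and $E_m=o(n^2)$, then for every $\epsilon>0$,*

$$\Pr\{A^{-2}-\epsilon\le K_m\hat R(m)\le\tfrac43A^2+\epsilon\}\to1.$$

This covers unknown gene-specific rate constants within a factor $a$ of the nominal one, with $A=a^2$. It also covers every protocol whose weights are within constant factors of $\min\{tp_i,1\}$. By comparison, in the finite population version of the problem, ordinary sampling can be wrong by a factor of order $\sqrt{m/n}$ whatever estimator is used (Charikar et al., 2000).

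## 4 Concluding remarks

Normalization was introduced to raise the rate of gene discovery. Under second-order kinetics it also changes what a pilot study can establish: $n$ reads measure a species variety of up to order $n^2$, and no more, whatever the shape of the population.

The results have three limitations. Consistent prediction uses the exact form of (1), and under imperfect kinetics we obtain only a constant factor. The designs need strengths of order $m$ or larger, which a given protocol may not reach. Lastly, the constants and the logarithmic power in Proposition 2 are not tuned for samples of the size of an EST survey, and we have not tested the methods on data.

## 5 Appendix

### A.1 Proof of (3) and of Proposition 1

The ratio $(1-e^{-x})/w(x)$ is at least $1$ and tends to $1$ at $0$ and at $\infty$. At an interior maximum one has $e^x=1+x+x^2$, so its value is $1+x/(1+x+x^2)\le4/3$. Next, $(1-p)^me^{mp}\ge(1-p^2)^m\ge1-mp^2$ gives $0\le e^{-mp}-(1-p)^m\le p$. Finally, $K_m$ is a sum of negatively correlated indicators. This proves (3).

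We shall often use that $W$ and $G$ are nondecreasing and that $q_i(t)\le1/W(t)$.

From (1), $u_i(s)-u_i(t)=(t-s)u_i(s)u_i(t)$. Summing over $i$ and multiplying by $G(s)G(t)$ gives (5). Write $M_j=M(t_{j+1},t_j)$ and $W=W(t)$. By telescoping,

$$\sum_ja_jM_j=\frac{G(t)-1}t=\frac1W-\frac1t,$$

which proves unbiasedness. Since $J+1\le2N$, the number of reads is at most $2\{N/(1-2^{-1/2})+N+J+1\}\le13N$.

Let $\mu_j$ be the largest entry of $q(t_j)$ and $q(t_{j+1})$. Two pairs of reads with no read in common are independent. Two pairs with exactly one read in common both coincide with probability at most $\mu_jM_j$. Hence $\operatorname{Var}\hat M_j\le M_j(n_j^{-2}+2\mu_j/n_j)$, and

$$\operatorname{Var}\hat R(t)\le\sum_ja_jM_j\left(\frac{a_j}{n_j^2}+\frac{2a_j\mu_j}{n_j}\right).\tag{10}$$

For all $j$ one has $a_j\le2^{-j}$, so $a_j/n_j^2\le N^{-2}$. For $j<J$ one has $\mu_j\le1/W(t_{j+1})\le2^{j+1}/W$, so $a_j\mu_j\le1/W$. For $j=J$ one has $a_J\mu_J\le N^{-2}$. The bracket in (10) is therefore at most $3/N^2+2(J+1)/(NW)$, and (6) follows. □

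### A.2 Proof of Proposition 2

The approximation behind (7) comes from cutting off a Mellin inversion, a standard device for inverting Laplace transforms (McWhirter and Pike, 1978). We need a finite sum and a relative error bound on the whole half-line.

**Lemma 1.** *For each integer $T\ge1$ there are at most $3T^2$ pairs $(b_\ell,s_\ell)$, with $b_\ell$ real, $0<s_\ell\le e^T$ and $s_0=1$, such that*

$$\varepsilon_T:=\sup_{x>0}\frac{|\sum_\ell b_\ell w(s_\ell x)-(1-e^{-x})|}{w(x)}\le Ce^{-\pi T/2},\qquad\sum_\ell|b_\ell|(1+s_\ell)^2\le CT^5e^{\pi T/2}.$$

*Proof.* Mellin inversion along $\Re z=1/2$ gives

$$w(x)=\frac1{2\pi\mathrm i}\int\frac{\pi x^z}{\sin\pi z}\,dz,\qquad1-e^{-x}=\frac1{2\pi\mathrm i}\int\frac{\pi x^z}{\sin\pi z}\,\frac{dz}{\Gamma(1+z)}.\tag{11}$$

Define

$$\chi(z)=\frac1{\sqrt\pi}\int_{-T}^Te^{(z-\mathrm i\xi)^2}d\xi,\qquad F(z)=\frac{\chi(z)}{\Gamma(1+z)},\qquad\kappa(y)=\frac1{2\pi}\int_{\mathbb R}F(\mathrm i\tau)e^{-\mathrm iy\tau}d\tau.$$

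The function $F$ is entire, and $\kappa$ is real because $F(\bar z)=\overline{F(z)}$. With $h=\pi/(2T)$, take $s_\ell=e^{\ell h}$ and $b_\ell=h\kappa(\ell h)$ for the integers $\ell$ with $|\ell h|\le T$. There are at most $3T^2$ of them.

Write $\tau=\Im z$ and let $|\Re z|\le5$. The integral defining $\chi$ equals $1$ when extended to $\mathbb R$. Gaussian tail bounds and Stirling's formula therefore give

$$|\chi(z)|\le Ce^{-(|\tau|-T)_+^2},\qquad|1-\chi(z)|\le Ce^{-(T-|\tau|)_+^2},\qquad\frac1{|\Gamma(1+z)|}\le\frac{Ce^{\pi|\tau|/2}}{(1+|\tau|)^{\Re z+1/2}}.$$

Moving the contour that defines $\kappa$ to $\Re z=\pm5$ yields $|\kappa(y)|\le CT^5e^{\pi T/2-5|y|}$. This proves the bound on the coefficients.

From now on let $-1/2\le\Re z\le3/2$, and put $B(z)=\sum_\ell b_\ell s_\ell^z$. Then $|B(z)|\le CT^5e^{\pi T/2}$. By Poisson summation,

$$h\sum_{\ell\in\mathbb Z}\kappa(\ell h)e^{\ell hz}=\sum_{r\in\mathbb Z}F(z+4\mathrm iTr).$$

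The terms on the left with $|\ell h|>T$ contribute at most $CT^5e^{\pi T/2-7T/2}\le Ce^{-\pi T/2}$. At points of the strip with imaginary part $\tau'$, $|\tau'|\ge2T$, one has $|F|\le Ce^{\pi|\tau'|/2-\tau'^2/4}\le Ce^{-\pi|\tau'|}$. So for $|\tau|\le2T$ the terms with $r\ne0$ contribute at most $Ce^{-2\pi T}$, and $|B(z)-F(z)|\le Ce^{-\pi T/2}$.

Let $V(z)=B(z)-1/\Gamma(1+z)$. Using the last bound for $|\tau|\le2T$, and the bound on $|B|$ for $|\tau|>2T$, we obtain throughout the strip

$$|V(z)|\le Ce^{-\pi T/2}+Ce^{\pi|\tau|/2-(T-|\tau|)_+^2}.$$

Consequently $|V(0)|$, $|V(1)|$ and the integral of $|V(z)|e^{-\pi|\tau|}$ along any vertical line of the strip are at most $Ce^{-\pi T/2}$.

By (11) the approximation error is $(2\pi\mathrm i)^{-1}\int\pi x^zV(z)/\sin(\pi z)\,dz$. If $x\le1$, move the contour to $\Re z=3/2$, crossing the pole at $1$. If $x>1$, move it to $\Re z=-1/2$, crossing the pole at $0$. On both lines $|\sin\pi z|=\cosh\pi\tau$. The error is thus at most $Ce^{-\pi T/2}\min\{x,1\}$, and $\min\{x,1\}\le2w(x)$. □

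*The design.* Consider the integers $1\le T\le\log n$ for which $N(T)=\lfloor n/(78T^4)\rfloor\ge2$. For each such $T$ and each pair in Lemma 1, run a ladder of size $N(T)$ at $s_\ell m$. The number of reads is at most $\sum_T39T^2N(T)\le n$. There are $O(\log^4n)$ libraries, all of strength at most $nm$.

*The interval.* Put $\gamma_T=\alpha/(12T^4)$. For the ladder $(T,\ell)$, with its own $N$, $J$ and $\hat R$, define

$$\mathcal W_{T,\ell}=\left\{v\ge0:\ (v\hat R-1)^2\le\frac1{\gamma_T}\left(\frac{3v}{N^2}+\frac{2(J+1)}N\right)\right\}.$$

This is a compact interval, since $\hat R>0$. Let $\Omega$ be the event that $W(s_\ell m)\in\mathcal W_{T,\ell}$ for all $T,\ell$. By (6) and Chebyshev's inequality, $\Pr(\Omega^c)\le\sum_T3T^2\gamma_T\le\alpha/2$. Define the intervals

$$\mathcal J_T=\Big\{\sum_\ell b_\ell v_\ell+\zeta:\ v_\ell\in\mathcal W_{T,\ell},\ |\zeta|\le\varepsilon_Tv_0\Big\},\qquad\mathcal J=[0,m]\cap\bigcap_T\mathcal J_T,$$

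$$I_\alpha=\left\{k:\ |k-\phi|\le1+\sqrt{2(\phi+1)/\alpha}\ \text{ for some }\phi\in\mathcal J\right\}.$$

Summing the approximation of Lemma 1 over $x=mp_i$ shows that $\Phi(m)\in\mathcal J$ on $\Omega$. By (3) and Chebyshev's inequality for $K_m$, the interval $I_\alpha$ is valid.

*The length.* Since $I_\alpha\subset I_\beta$ for $\beta\le\alpha$, it suffices to prove (8) on $\Omega$ with $\beta=\alpha$. Take $T=\lceil\log(1/\delta)/(2\pi)\rceil$. A small $\delta$ forces $n$ to be large and $\delta\ge1/n$, so this $T$ belongs to the design.

Let $\rho_\ell^2$ be the right-hand side of the inequality defining $\mathcal W_{T,\ell}$, evaluated at $v=W_\ell:=W(s_\ell m)$. Since $W_\ell\le(1+s_\ell)E_m$,

$$\rho_\ell^2\le C_\alpha T^{12}(1+s_\ell)\delta.$$

As $s_\ell\le e^T\le e\,\delta^{-1/(2\pi)}$, every $\rho_\ell$ is at most $1/4$ when $\delta$ is small.

Let $v\in\mathcal W_{T,\ell}$ and $y=v/W_\ell$. On $\Omega$,

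$$|y-1|\le|v\hat R-1|+y|W_\ell\hat R-1|\le2\rho_\ell\max\{1,y\}.$$

Hence $y\le2$ and $|y-1|\le4\rho_\ell$. By Lemma 1,

$$|\mathcal J_T|\le8\sum_\ell|b_\ell|\rho_\ell W_\ell+4\varepsilon_TE_m\le C_\alpha E_m\left(T^{11}e^{\pi T/2}\delta^{1/2}+e^{-\pi T/2}\right).$$

This is at most $C_\alpha E_m\delta^{1/4}\log^{11}(1/\delta)$. In particular $\mathcal J\subset[0,2E_m]$ for small $\delta$, so $|I_\alpha|\le|\mathcal J|+C_\alpha E_m^{1/2}$. □

### A.3 Proof of Proposition 3

Primes refer to a second population $P'$ on the same index set, with zero frequencies allowed. For a given design, $\mathrm{TV}$ denotes the total variation distance between the laws of the observations under $P$ and $P'$.

**Lemma 2.** *Let $g=|E_m-E_m'|$. If $\mathrm{TV}\le\alpha/2$ and $g^2\ge64\max\{E_m,E_m'\}/\alpha$, then every valid interval has $|I|\ge g/2$ with probability at least $1-3\alpha$ under $P$.*

*Proof.* By validity and (3), $I$ comes within $g/4$ of $E_m$ with probability at least $1-5\alpha/4$ under $P$. The same holds for $E_m'$ under $P'$. So $I$ comes within $g/4$ of $E_m'$ with probability at least $1-7\alpha/4$ under $P$. Intersect the two events. □

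**Lemma 3.** *Let $d_i=\sup_t|q_i(t)-q_i'(t)|$, $\Delta=\sup_s\sum_id_iq_i(s)$ and $\Delta'=\sup_s\sum_id_iq_i'(s)$. For every adaptive design, $\mathrm{TV}\le n^2(\Delta+\Delta')$.*

*Proof.* Consider an auxiliary experiment. A read at strength $t$ is gene $i$ with probability $\min\{q_i(t),q_i'(t)\}$. With the remaining probability $\eta(t)$ it is a *blank*, which is reported as coinciding with no other read. By symmetry it suffices to show that this experiment is within $n^2\Delta$ of the one under $P$.

Give each blank a hidden label with law $(q(t)-q'(t))_+/\eta(t)$. Let $X_a$ be the label of read $a$, hidden or not. Given the whole past, $X_a$ has law $q(t_a)$. The auxiliary experiment can therefore be coupled with the one under $P$ so that the two agree until a blank shares its label with another read.

For $a<b$,

$$\Pr(b\text{ is blank},\ X_b=X_a)\le E[d_{X_a}]\le\Delta.$$

Hidden labels do not influence the strengths, so we also have

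$$\Pr(a\text{ is blank},\ X_b=X_a)=E\left[\frac{\mathbf 1\{a\text{ is blank}\}}{\eta(t_a)}\sum_i\{q_i(t_a)-q_i'(t_a)\}_+\,q_i(t_b)\right]\le\Delta.$$

Summing over the pairs proves the claim. □

We now construct $P'$. The function $H(\lambda)=\sum_i\min\{1,p_i/\lambda\}$ is continuous, with $H(1/m)\ge E_m$ and $H(1)=1$. Choose $\lambda$ with $H(\lambda)=k:=E_m/2$, and put $L=\lceil14n^2/(\alpha k)\rceil$. If the constant in the hypothesis $E_m\ge C_\alpha n^{4/3}$ is large enough, then

$$k/L\ge c_\alpha E_m\min\{1,E_m/n^2\}\ge16\sqrt{E_m/\alpha}.\tag{12}$$

Rank the species in $S=\{i:p_i\le\lambda\}$ by decreasing frequency, and let $S_0$ consist of those with ranks $L,2L,\dots$. For nondecreasing $f\ge0$,

$$\frac1L\sum_Sf(p_i)-f(\lambda)\le\sum_{S_0}f(p_i)\le\frac1L\sum_Sf(p_i).\tag{13}$$

Obtain $P'$ by deleting $S_0$ and dividing its mass $p_*$ equally among $r=\lceil p_*/\lambda\rceil$ new species. If $j$ species lie outside $S$, then $\sum_Sp_i/\lambda=k-j$, so $r\le(k-j)/L+1\le2k/L$. Applying (13) to $f(p)=1-(1-p)^m$ gives

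$$E_m-E_m'\ge\frac{E_m-j}L-1-r\ge\frac kL-2\ge\frac k{2L}.\tag{14}$$

It remains to bound $\mathrm{TV}$. We have $H'(\lambda)=H(\lambda)=k$, where $H'$ is the function $H$ for $P'$. Also $w(tp)\ge\min\{1,p/\lambda\}w(t\lambda)$, because $w$ is concave and increasing. Hence both $W=W(t)$ and $W'=W'(t)$ are at least $kw(t\lambda)$.

Let $W_0$ be the contribution of the deleted species to $W$, and $W_0'$ that of the new species to $W'$. Then

$$W_0\le W/L,\qquad W_0'\le rw(t\lambda)\le2\min\{W,W'\}/L.$$

Since $w(x)=x\{1-w(x)\}$, both contributions lie between $tp_*\{1-w(t\lambda)\}$ and $tp_*$. Thus $|W-W'|\le w(t\lambda)\max\{W_0,W_0'\}$, and

$$\left|\frac1W-\frac1{W'}\right|\le\frac{2w(t\lambda)}{LW'}\le\frac2{Lk}.$$

It follows that $d_i\le2/(Lk)$ for unchanged species. For deleted or new species $d_i\le1/k$, and together these have mass at most $1/L$ under $q(t)$ and at most $2/L$ under $q'(t)$. The bounds extend to $t=0$ by continuity. Lemma 3 gives $\mathrm{TV}\le7n^2/(Lk)\le\alpha/2$. The result follows from (12), (14) and Lemma 2. □

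### A.4 Proof of Proposition 4

We use two populations whose coincidence probabilities nearly agree, as Raskhodnikova et al. (2009) do for ordinary sampling. Here the agreement must hold at all pairs of strengths.

**Lemma 4.** *Suppose that $q_i(t),q_i'(t)\le\mu\le1/(2n)$, $M'(s,t)\ge M_*>0$ and $|M(s,t)-M'(s,t)|\le\epsilon$ for all $i,s,t$. For every adaptive design,*

$$\mathrm{TV}\le4n^3\mu^2+n\epsilon/\sqrt{M_*}.$$

*Proof.* In the *pair model* for $P$, read $b$ joins each earlier singleton $a$ with probability $M(t_a,t_b)$, and otherwise starts a new block.

In the true experiment, condition on the observed history and on the set $S$ of labels of all blocks other than the singleton $a$. The label of $a$ then has law $q(t_a)$ conditioned to avoid $S$. So read $b$ joins $a$ with probability

$$\frac{M(t_a,t_b)-\sum_Sq_i(t_a)q_i(t_b)}{1-\sum_Sq_i(t_a)},$$

which differs from $M(t_a,t_b)$ by at most $2n\mu^2$. The expected number of triple coincidences is at most $\binom n3\mu^2$. Coupling step by step, the true experiment is within $2n^3\mu^2$ of its pair model. The same holds for $P'$.

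One step of the two pair models has chi-squared divergence at most $n\epsilon^2/M_*+2n^2\epsilon^2\le2n\epsilon^2/M_*$, since $M_*\le\mu$. The chain rule for relative entropy and Pinsker's inequality complete the proof. □

Let $T$ be a large integer and $\varphi$ the standard normal density, and put

$$\Lambda(f)=\int f(e^y)\varphi(y)e^{\mathrm iTy}\,dy.$$

Let $f_t(x)=(1+t)/(1+tx)$, and let $\mathcal F$ consist of the functions $f_t$ and $xf_sf_t$ with $s,t\ge0$. This class contains the constant $1$, and each of its members satisfies $e^{-3|y|}\le f(e^y)\le e^{3|y|}$. Move the contour to $\Im y=\psi=\pi-1/T$ and use $|1+ve^{\mathrm i\psi}|\ge(1+v)\cos(\psi/2)$ for $v\ge0$. This gives

$$\sup_{f\in\mathcal F}|\Lambda(f)|\le CT^2e^{-\pi T}.\tag{15}$$

Now let $g(x)=(1-e^{-Tx})/x$. By (11),

$$\Lambda(g)=\frac1{2\pi\mathrm i}\int_{\Re z=1/2}\frac{\Gamma(1-z)}z\,T^ze^{(z-1+\mathrm iT)^2/2}\,dz.$$

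Substituting $z=\frac12-\mathrm i(T+v)$, we find

$$|\Lambda(g)|=\frac{|\Gamma(\frac12+\mathrm iT)|}{2\pi\sqrt T}\left|\int\frac{\Gamma(\frac12+\mathrm iT+\mathrm iv)}{\Gamma(\frac12+\mathrm iT)\,T^{\mathrm iv}}\cdot\frac T{\frac12-\mathrm i(T+v)}\,e^{(1/2+\mathrm iv)^2/2}\,dv\right|.$$

Recall that $|\Gamma(\frac12+\mathrm iT)|^2=\pi/\cosh\pi T$. As $T\to\infty$, the first fraction in the integral tends to $e^{-\pi v/2}$ and is bounded by $e^{\pi|v|/2}$. The second tends to $\mathrm i$ and is bounded by $1+2|v|$. By dominated convergence the integral tends to a nonzero Gaussian integral, so

$$|\Lambda(g)|\sim c\,T^{-1/2}e^{-\pi T/2}.\tag{16}$$

Choose $\omega$ with $e^{\mathrm i\omega}\Lambda(g)>0$. Let $\nu$ and $\nu'$ be the laws of $x=e^y$ when $y$ has density proportional to $\varphi(y)\{1\pm\cos(Ty+\omega)\}$. By (15) and (16), for large $T$ and all $f\in\mathcal F$,

$$c\le\nu f,\ \nu'f\le C,\qquad|\nu f-\nu'f|\le CT^2e^{-\pi T},\qquad\nu g-\nu'g\ge cT^{-1/2}e^{-\pi T/2}.\tag{17}$$

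Moreover $\nu g$ and $\nu'g$ tend to $e^{1/2}$, so they lie in $(1,2)$. Because of the envelope $e^{3|y|}$, all these statements persist, with adjusted constants, when $\nu$ and $\nu'$ are conditioned on a large compact subinterval of $(0,\infty)$ depending on $T$. We make this replacement.

Fix $T$ and let the integer $k$ tend to infinity. Take $\lfloor k\int x^{-1}d\nu\rfloor$ equally spaced quantiles of the law proportional to $x^{-1}\nu(dx)$, and let the frequencies $p_i$ be proportional to them. Then the $kp_i$ stay in a compact subset of $(0,\infty)$, and $\nu_k=\sum_ip_i\delta_{kp_i}$ converges weakly to $\nu$. By equicontinuity the convergence is uniform over $\mathcal F$. Construct $P'$ from $\nu'$ in the same way. With $m=Tk$,

$$kM(ks,kt)=\frac{\nu_k(xf_sf_t)}{\nu_kf_s\cdot\nu_kf_t},\qquad\frac{\Phi(m)}k=\nu_kg.$$

By (17), for large $k$ the bounds required in Lemma 4 hold with $\mu=C_T/k$, $M_*=c/k$ and $\epsilon=CT^2e^{-\pi T}/k$. Taking $k=\lceil dn^2\rceil$ and letting $n\to\infty$, we obtain

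$$\mathrm{TV}\le CT^2e^{-\pi T}d^{-1/2}+o(1).$$

Let $T$ be the least positive integer for which the first term is at most $\alpha/4$. For small $d$, it is of order $\log(1/d)$ and satisfies $e^{-\pi T}\ge c_\alpha d^{1/2}T^{-2}$. For large $n$ we then have $dn^2\le E_m\le2dn^2$ and

$$E_m-E_m'\ge c_\alpha k\,d^{1/4}T^{-3/2}.$$

This gap is of order $n^2$, whereas $\sqrt{E_m}$ is of order $n$. Lemma 2 completes the proof. □

### A.5 Proof of Proposition 5

Write the bracket in (9) as $g_1(Y_b)+g_2(Y_b)$, and note that $g_1,g_2\in[0,1]$. Since $N_i$ is binomial with parameters $(n-1,p_i)$, one has $E[1/(N_i+1)]=\{1-(1-p_i)^n\}/(np_i)$. Therefore

$$E[g_1(i)+g_2(i)]=\frac{1-(1-p_i)^n}{w(mp_i)}.$$

Multiplying by $q_i=q_i(m)$ and summing gives $E[U]=E_n/W(m)$.

Given the $X_a$, the variance of $U$ is at most $2E[U\mid X]/n$. For $r=1,2$, the variables $g_r(i)$ are functions of distinct multinomial counts, all monotone in the same direction. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so these variables are negatively correlated. Hence

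$$\operatorname{Var}E[U\mid X]\le2\sum_iq_i^2\,E[g_1(i)+g_2(i)]\le\frac{2E[U]}{W(m)}.$$

Adding the two contributions and using $W(m)\le E_m$ gives the variance bound. The remaining assertions follow from Chebyshev's inequality and (3), applied to both $K_n$ and $K_m$. □

### A.6 Proof of Proposition 6

Each coincidence probability changes by a factor between $A^{-2}$ and $A^2$. Since the terms of (4) are nonnegative, $A^{-2}\le W(m)E[\hat R(m)]\le A^2$. Each $\mu_j$ grows by a factor of at most $A$. By (10), the variance bound in (6) is therefore multiplied by at most $A^3$, and it still tends to zero. By (3), $K_m/W(m)$ lies in $[1-o_p(1),\,4/3+o_p(1)]$, and the claim follows. □
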